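\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Damping Is Weight Decay: Global Guarantees for Mini-batch\\ Natural Gradient Descent with Exact Fisher-block Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work analyzes layer-wise Natural Gradient Descent (NGD) with exactly inverted Fisher blocks in the regime where features are learned. The known guarantee for this method needs full batches, nonsingular Gram matrices and a Jacobian that barely moves. We show that, from a small initialization and with a warm-up of the learning rate and the damping, the method is exactly a rescaled copy of NGD with weight decay. The identity holds step by step, for every batch and every bias-free ReLU network. It has three consequences. First, for ReLU networks of fixed depth and any width, trained with a small pre-activation noise, mini-batch NGD matches in polynomial time the best bounded readout of the initial features, however long the hidden layers are trained. No rank or stability condition is needed, and the bounded data distribution is arbitrary. Second, in matrix factorization the unregularized method finds a minimum nuclear norm solution of every feasible instance to any prescribed accuracy. With small random perturbations it does so in polynomially many iterations. Third, exact inversion matters: on a problem that the exact method solves, KFAC with the same schedule has constant loss forever.
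\end{abstract}

\section{Introduction}
Natural Gradient Descent (NGD) \cite{amari} preconditions the gradient with the Fisher Information Matrix (FIM). Most implementations keep one diagonal block of the FIM per layer. KFAC \cite{kfac} and EKFAC \cite{ekfac} approximate each block further by Kronecker products. Building on \cite{ren}, Soori \textit{et al.} \cite{tengrad} showed that on a mini-batch this second approximation can be avoided: their method, TENGraD, inverts each damped block exactly through a Gram matrix of the size of the batch. Two questions remain. Does such a method converge when the network learns features? And is anything other than speed gained by inverting exactly?

The convergence theorems in \cite{zmg,cai,tengrad,mbf} assume, or deduce from a large width, that the Jacobian has full row rank and stays close to its initial value. This is the lazy regime \cite{lazy}, in which a network acts as a fixed kernel machine. There, under suitable conditions, approximate and exact NGD even converge at the same rate \cite{karakida}. Arbel \textit{et al.} \cite{arbel} treat the Gauss--Newton flow for mean-field networks with one hidden layer, and exclude blow-up when the initial readout is already nearly optimal. Mini-batches cause a separate difficulty, because the curvature and the gradient come from the same samples. Goldshlager \textit{et al.} \cite{goldshlager} handle this coupling for the full FIM by passing to squared volume sampling.

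It also matters which solution is found. Gradient descent from a small initialization can stop at a spurious stationary point at any width \cite{bf}. In matrix factorization it was conjectured to minimize the nuclear norm \cite{gunasekar}, but this is false \cite{lll}. The recovery theorems of \cite{ss} for gradient descent and of \cite{scaledgd} for a preconditioned variant need a restricted isometry property. For NGD the evidence is mixed. Kerekes \textit{et al.} \cite{kerekes} find that invariance removes the low-rank bias, whereas \cite{arbel} observe good features when the initial weights and the step size are small.

\textbf{Motivation and contributions}: We study the discrete, damped, layer-wise update of TENGraD from weights of size $\varepsilon$. The learning rate and the damping grow geometrically and then level off. Our contributions are:
\begin{itemize}
\item An exact identity (Theorem \ref{thm:identity}). After rescaling, the iterates are those of NGD with a regularizing force. The force is the difference between the matrix that is inverted and the true Fisher block, applied to the weights. With exact inversion it is ordinary weight decay.
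\item A global guarantee for mini-batch training without Jacobian stability or overparameterization (Theorem \ref{thm:global} and Corollary \ref{cor:relu}). It applies to the population loss as well as the training loss.
\item Global optimality in matrix factorization (Theorem \ref{thm:nuclear}). The analogue of the nuclear norm conjecture holds for this method, for all measurements and all feasible labels, with a polynomial iteration bound under small perturbations.
\item A separation between exact inversion and KFAC (Theorem \ref{thm:kfac}).
\end{itemize}

Several ingredients come from earlier work. Li and Arora \cite{liarora} related weight decay to exponential learning rates for scale-invariant networks, and our rescaling is in the same spirit. Euler's identity was used to evaluate the Fisher norm of the weights in \cite{liang}, to interpret explicit weight decay under KFAC in \cite{three}, and to study margins in \cite{lyuli}. Norm minimization under explicit weight decay is analyzed in \cite{bpd}. We also use the leave-one-out method of \cite{tzhang} and the perturbation idea of \cite{jin}.

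\section{Background and Definitions}
A network with $L\ge2$ layers maps an input $z$ to a scalar $f(w;z)$, where $w=(w_1,\dots,w_L)$. It is linear in its last layer $w_L$, the \textit{readout}. The loss is
\[
\Lb(w)=\E\,(y-f(w;z))^2,
\]
where $(z,y)$ has distribution $\mathcal D$ and $|y|\le1$. The distribution may be a population or the uniform distribution on $n$ training points.

\textit{\textbf{Homogeneous networks}}. Let $\nabla_lf$ be the gradient with respect to $w_l$ given by backpropagation, with $\mathrm{ReLU}'(0)=0$. We call the network \textit{homogeneous} if, for all $c>0$ and all $l$,
\begin{equation}\label{eq:euler}
f(cw)=c^Lf(w),\qquad \nabla_lf(cw)=c^{L-1}\nabla_lf(w),\qquad \inp{\nabla_lf(w)}{w_l}=f(w).
\end{equation}
Fully connected and convolutional ReLU networks without biases are homogeneous, and so are matrix factorizations.

\textit{\textbf{NGD update rule}}. Each iteration draws a batch $S$ of $m$ independent samples from $\mathcal D$, and $\E_S$ is the average over $S$. The \textit{full batch} case is $\E_S=\E$. The Fisher block of layer $l$ is $F_l=\E_S[\nabla_lf\,\nabla_lf^\top]$. All layers are updated simultaneously by
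\begin{equation}\label{eq:update}
w_l(k+1)=w_l(k)+\eta_k\,(C_l+\alpha_kI)^{-1}\,\E_S[(y-f)\nabla_lf],
\end{equation}
with the right side evaluated at $w(k)$. \textit{Exact inversion} means $C_l=F_l$, which is the TENGraD update for the squared loss. KFAC takes for $C_l$ the Kronecker product of the second moments of the layer's inputs and of its pre-activation derivatives. For a homogeneous network both choices satisfy $C_l(cw)=c^{2L-2}C_l(w)$.

\textit{\textbf{Notations}}. The norm $\norm{\cdot}$ is the Euclidean norm for vectors, the Frobenius norm for matrices and the $L^2(\mathcal D)$ norm for functions of the sample. The operator and nuclear norms are $\norm{\cdot}_{\rm op}$ and $\norm{\cdot}_*$. The loss with weight decay $\lambda$ is
\[
H_\lambda(x)=\Lb(x)+\lambda\norm{x}^2 .
\]
Throughout, $0<a\le1$, $0<\theta\le1/(2L)$ and $0<\varepsilon,\delta\le1/2$.

\section{Warm-up Turns Damping into Weight Decay}\label{sec:identity}
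Let $c_0=\varepsilon$ and define the deterministic schedule
\begin{equation}\label{eq:schedule}
s_k=c_k^L,\qquad c_{k+1}=\frac{c_k}{1-\theta(1-s_k)},\qquad \eta_k=\theta\,c_k^{L-1}c_{k+1},\qquad \alpha_k=a\,c_k^{2L-2}.
\end{equation}
The scale $c_k$ first grows geometrically and then tends to $1$. So the learning rate and the damping warm up to the constants $\theta$ and $a$. We stop at the first index $K$ with $s_K\ge1-\delta$. Lemma \ref{lem:schedule} in the Appendix shows that
\begin{equation}\label{eq:K}
\tfrac14\log(1/\varepsilon)\le\theta K\le (T-1)/L,\qquad\text{where } T=2+2\log\frac1{\varepsilon^L\delta}.
\end{equation}

Define the \textit{rescaled weights} $x(k)=w(k)/c_k$. By the scaling rules, the step in \eqref{eq:update} equals $\eta_kc_k^{1-L}v_l=\theta c_{k+1}v_l$, where
\[
v_l=(C_l+aI)^{-1}\E_S[(y-s_kf)\nabla_lf]
\]
and everything is now evaluated at $x(k)$. Dividing by $c_{k+1}$ gives
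\begin{equation}\label{eq:rescaled}
x(k+1)=x(k)+\theta d,\qquad d_l=v_l-(1-s_k)x_l(k).
\end{equation}
The last identity in \eqref{eq:euler} gives $F_lx_l=\E_S[f\nabla_lf]$. Hence
\[
(C_l+aI)d_l=\E_S[(y-f)\nabla_lf]+(1-s_k)(F_l-C_l-aI)x_l .
\]
This proves the following theorem, which needs no smoothness and no bound on the batch size.

\begin{thm}\label{thm:identity}
Let the network be homogeneous and let $C_l\succeq0$ satisfy $C_l(cw)=c^{2L-2}C_l(w)$. For every initial point and every sequence of batches, the update \eqref{eq:update} with schedule \eqref{eq:schedule} satisfies
\[
x_l(k+1)=x_l(k)-\theta\,(C_l+aI)^{-1}\Big(\E_S[(f-y)\nabla_lf]+(1-s_k)\,(aI+C_l-F_l)\,x_l(k)\Big),
\]
with the right side evaluated at $x(k)$. In particular, under exact inversion $x(k)$ follows layer-wise NGD with constant learning rate $\theta$ and constant damping $a$ on the objective $\frac12H_{\lambda_k}$, where $\lambda_k=a(1-s_k)$.
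\end{thm}

While $s_k$ is small, the output of the actual network is near zero and its loss hardly changes. The rescaled network is meanwhile trained with weight decay close to $a$, for about $\theta^{-1}\log(1/\varepsilon)$ iterations. The weight decay is then switched off as the two networks merge.

With an approximate block, the error $C_l-F_l$ enters the force and moves the fixed points. For example, in matrix completion the KFAC block is the Fisher block of the distribution $\mathcal D'$ that draws the row and the column independently. The extra force is then $(1-s_k)$ times the gradient of $\frac12(\E_{\mathcal D'}f^2-\E f^2)$, which penalizes predictions on unobserved entries.

\section{Convergence without Jacobian Stability}\label{sec:global}
To cover ReLU networks we allow a small noise, regarded as part of the sample. Such a network is only approximately homogeneous. At iteration $k$ we therefore apply \eqref{eq:update} to the network $w\mapsto c_k^Lf(w/c_k)$, in which the noise scales with the weights, and we write $\Lb_k$ for its loss. Equation \eqref{eq:rescaled} remains valid. For a homogeneous network nothing changes and $\Lb_k=\Lb$.

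\begin{assumption}\label{ass}
Let $R=3/\sqrt{a\delta}$ and $\mathcal B=\{x:\max_l\norm{x_l}\le R\}$. There are $\beta\ge\kappa\ge1$ and $\omega\ge0$ such that, for all $x,x'\in\mathcal B$, all $l$ and all samples,
\begin{gather*}
|f(x)|\le\kappa,\qquad \norm{\nabla_lf(x)}\le\kappa,\qquad |f(x)-\inp{\nabla_lf(x)}{x_l}|\le\omega,\\
\Lb(x')\le\Lb(x)+\inp{\nabla\Lb(x)}{x'-x}+\beta\norm{x'-x}^2,\qquad\text{where }\nabla\Lb=2\E[(f-y)\nabla f].
\end{gather*}
\end{assumption}

The constants $\kappa$ and $\beta$ may be arbitrarily large, and $\omega=0$ for homogeneous networks. The assumption involves no lower bound on any eigenvalue, and it allows the Jacobian to change completely or to lose rank.

We use the \textit{zero-readout initialization} $\varepsilon(\bar x_1,\dots,\bar x_{L-1},0)$. One step of \eqref{eq:update} at scale $c_0$, with learning rate $\varepsilon^L$ and damping $\alpha_0$, produces $w(0)$. The schedule \eqref{eq:schedule} is followed from there.

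\begin{thm}\label{thm:global}
Suppose Assumption \ref{ass} holds with $\omega^2\le\delta/(4T)$. Use exact inversion and the zero-readout initialization, with $\theta\le a/(3L\beta)$ and with either full batches or $m\ge34\kappa^2T/(a\delta)$. Then, for every readout $\bar x_L$ and $\bar x=(\bar x_1,\dots,\bar x_L)$,
\[
\E\min\{\Lb_K(w(K)),1\}\le\Lb(\bar x)+a\norm{\bar x}^2+2\delta .
\]
Moreover, with $h_k=H_{\lambda_k}(x(k))$,
\begin{equation}\label{eq:main}
\E\min\{h_K,1\}+\frac{\theta}{12\kappa^2}\sum_{k<K}\E\Big[\norm{\nabla H_{\lambda_k}(x(k))}^2\,\mathbf 1\{h_k\le1\}\Big]\le H_a(\bar x)+\delta .
\end{equation}
\end{thm}

The proof is in the Appendix. It uses exactness twice. Exactness makes the force in Theorem \ref{thm:identity} a gradient. It also makes $v_l$ the solution of a ridge regression on the batch, so that a leave-one-out bound controls the coupling between curvature and gradient. The truncation at $1$, an upper bound on the loss of the zero predictor, limits the contribution of rare bad runs.

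The benchmark in Theorem \ref{thm:global} is ridge regression on the initial features, which is easy to attain by freezing the hidden layers. The theorem says that it is kept while all layers are trained, for any length of warm-up. By \eqref{eq:K} and \eqref{eq:main}, the average of the summands in \eqref{eq:main} is $\mathcal O(1/\log(1/\varepsilon))$. Thus all layers approach stationarity for the weight decay objective.

Now consider a fully connected ReLU network without biases, of width at most $D$, with $\norm z\le1$. During training, add to every pre-activation of hidden layer $l$ independent noise that is uniform on $c_k^l\,[-\sigma/\sqrt D,\sigma/\sqrt D]$, drawn afresh for every sample. Let $\Lb^0$ be the loss of the network without noise.

\begin{corollary}\label{cor:relu}
For every $B\ge1$ there are $a,\theta,\sigma,m$ with
\[
m,\ 1/\sigma\le T\,(B/\delta)^{\mathcal O(L)},\qquad K\le D^{3/2}\,T^2\,(B/\delta)^{\mathcal O(L)},
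\]
such that exact inversion from the zero-readout initialization gives
\[
\E\min\{\Lb^0(w(K)),1\}\le\Lb^0(\bar x)+4\delta
\]
for every readout $\bar x_L$ with $\norm{\bar x}\le B$.
\end{corollary}

For a given $B$ these bounds do not depend on the number of training points. To compare with \cite{tengrad}, suppose that on $n$ points the Gram matrix of the last hidden layer of $\bar x$ has smallest eigenvalue $\lambda_{\min}>0$. Then a readout of squared norm at most $n/\lambda_{\min}$ interpolates, and the bound becomes $4\delta$ for every choice of labels. So the Jacobian stability assumption of \cite{tengrad} is removed, and the Gram condition is needed for one layer only. The price is an iteration count that is polynomial in $1/\delta$ and $1/\lambda_{\min}$, instead of $\mathcal O(\log(1/\delta))$.

\section{Global Optimality in Matrix Factorization}\label{sec:nuclear}
For two linear layers the learned features are globally optimal. Let $f=\inp{Z}{UV^\top}$ with $U\in\R^{p_1\times q}$, $V\in\R^{p_2\times q}$ and $q\ge p=p_1+p_2$. We identify the weights with the $p\times q$ matrix that stacks $U$ on $V$. The data are $n$ pairs $(Z_i,y_i)$ with $\norm{Z_i}\le1$. Write $\A X=(\inp{Z_i}{X})_i$, with adjoint $\A^*r=\E[rZ]$.

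Suppose $\A X=y$ is feasible, and let $X_\star$ be a solution of minimum nuclear norm. By convex duality there is $\mu$ with $\norm{\A^*\mu}_{\rm op}\le1$ and $\E[\mu y]=\norm{X_\star}_*$. Put $\Gamma=\max\{1,\norm\mu\}$. One can take $\norm\mu$ to be at most $\sqrt p$ divided by the smallest nonzero singular value of $\A$.

\begin{thm}\label{thm:nuclear}
Let $a\le\delta^3/(16\Gamma^2)$ and $\theta\le a^2\delta/216$. Run full-batch exact inversion with schedule \eqref{eq:schedule} from $w(0)=\varepsilon x(0)$, where $\norm{x(0)}\le1$. Let $X_K$ be the product of the two factors of $w(K)$.
\begin{itemize}
\item[(a)] If $x(0)$ has rank $p$, there is $\varepsilon_0>0$ such that for all $\varepsilon\le\varepsilon_0$,
\begin{equation}\label{eq:nuclear}
\norm{y-\A X_K}^2\le2\delta,\qquad \norm{X_K}_*\le\norm{X_\star}_*+\delta .
\end{equation}
\item[(b)] There are $N,M,\nu,\varepsilon_0$, with $N$, $M$, $1/\nu$ and $\log(1/\varepsilon_0)$ polynomial in $p,q,1/\theta$, such that the following holds for every $x(0)$ and $\varepsilon\le\varepsilon_0$. If independent $\mathcal N(0,c_k^2\nu^3)$ noise is added to each weight at the iterations $k=0,N,\dots,(M-1)N$, then \eqref{eq:nuclear} holds with probability at least $1-\delta$.
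\end{itemize}
\end{thm}

With the largest allowed $a$, $\theta$ and $\varepsilon$, part (b) and \eqref{eq:K} give $K=\mathrm{poly}(p,q,\Gamma,1/\delta)$. The algorithm contains no penalty, and the theorem assumes no isometry, incoherence, commutativity or genericity. Whenever $X_\star$ is unique, \eqref{eq:nuclear} and compactness give $X_K\to X_\star$ as $\delta\to0$. In particular, a matrix of rank $r$ is recovered from $\mathcal O(rp)$ Gaussian measurements \cite{candesplan}, whatever its condition number. The kernel regime has no such low-rank bias \cite{woodworth}.

\section{Comparison with KFAC}\label{sec:kfac}
The guarantee of Theorem \ref{thm:global} fails under the Kronecker approximation, already for one neuron. Let $f=b\,\mathrm{ReLU}(u^\top z)$ with $u\in\R^2$. Take three unit vectors $z_1,z_2,z_3$ at mutual angles of $120^\circ$, with labels $1,\frac14,0$. Define $\bar u$ by $\bar u^\top z_1=1$ and $\bar u^\top z_2=\frac14$. Then $\bar u^\top z_3<0$, so the weights $(\bar u,1)$ fit the data exactly.

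\begin{thm}\label{thm:kfac}
Use full batches, the zero-readout initialization $\varepsilon(\bar u,0)$ and the schedule \eqref{eq:schedule}, without noise.
\begin{itemize}
\item[(a)] If $a\le1/600$ and $\theta\le a^2\delta/600$, exact inversion gives $\Lb(w(K))\le3a+\delta$ for every $\varepsilon$.
\item[(b)] For every $a\le1$, every $\theta\le\min\{\frac14,\sqrt a\}$ and all sufficiently small $\varepsilon$, KFAC has $\Lb(w(k))\ge1/48$ for all $k\ge0$.
\end{itemize}
\end{thm}

The parameters allowed in (a) are also allowed in (b), and the two methods use the same Fisher block for the readout. The Kronecker approximation of the hidden block rotates the neuron until it is inactive on $z_2$, and it never recovers.

\section{Conclusion}
Under a warm-up from small weights, whatever is added to a Fisher block acts as a regularizer. With exact inversion only the damping is added, and the regularizer is weight decay. This gives global guarantees with feature learning that KFAC does not share. Our results concern the squared loss without momentum or stale curvature. The ReLU bound needs noise and is exponential in the depth, and global optimality for the regularized objective is proved only for matrix factorization. The bounds are not optimized, and they do not establish a wall-clock advantage over SGD.

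\appendix
\section{Appendix}
\subsection{Outline}
Section \ref{app:schedule} bounds the length of the schedule. Section \ref{app:global} proves Theorem \ref{thm:global} and Corollary \ref{cor:relu}. Theorems \ref{thm:nuclear} and \ref{thm:kfac} are proved in Sections \ref{app:nuclear} and \ref{app:kfac}. We use repeatedly that, by convexity and $|y|\le1$,
\begin{equation}\label{eq:convex}
\E(y-sf(x))^2\le(1-s)+s\Lb(x)\qquad(0\le s\le1).
\end{equation}
In particular, $\Lb_K(w(K))\le\delta+h_K$.

\subsection{Proofs of Section \ref{sec:identity}}\label{app:schedule}
\begin{lem}\label{lem:schedule}
The sequence $s_k$ is increasing, $1-s_{k+1}\ge(1-s_k)/2>0$, and \eqref{eq:K} holds. Consequently $\lambda_k$ is decreasing, $\lambda_k\ge a\delta$ for $k<K$, and $\lambda_K\ge a\delta/2$.
\end{lem}
\textbf{Proof of Lemma \ref{lem:schedule}}. Let $\gamma=L\theta\le1/2$. If $s_k<1$, Bernoulli's inequality gives
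\[
s_k\big(1+\gamma(1-s_k)\big)\le s_{k+1}\le\frac{s_k}{1-\gamma(1-s_k)}\le\frac{2s_k}{1+s_k}.
\]
This proves the first two claims. It also shows that the odds $o_k=s_k/(1-s_k)$ satisfy
\[
e^{\gamma/2}\le1+\gamma\le o_{k+1}/o_k\le(1-\gamma)^{-1}\le e^{2\gamma}.
\]
Now \eqref{eq:K} follows from $\varepsilon^L\le o_0\le\varepsilon^{L/2}$, $o_{K-1}<1/\delta$ and $o_K\ge1$. \done

\subsection{Proofs of Section \ref{sec:global}}\label{app:global}
\subsubsection{One Step of Mini-batch NGD}
The first lemma is a leave-one-out bound in the style of \cite{tzhang}, with the penalty kept on the left side.

\begin{lem}\label{lem:loo}
Let $(j,t)$ be a random pair with $\norm j\le\kappa$ and $\E t^2<\infty$, and let $Q(v)=\E(t-\inp jv)^2+a\norm v^2$. Let $\hat v$ minimize the empirical version $\hat Q$ of $Q$ on $m$ independent samples. If $\kappa\ge1$ and $\varrho=\kappa^2/(am)\le1$, then $\E Q(\hat v)\le(1+17\varrho)\min Q$.
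\end{lem}
\textbf{Proof of Lemma \ref{lem:loo}}. Let $(j,t)$ be one more independent sample. Let $\tilde v$ minimize $\tilde Q(v)=\hat Q(v)+\frac1m(t-\inp jv)^2$, and put $e=t-\inp j{\tilde v}$. Subtracting the two normal equations gives
\[
\Big(\frac1m\sum_{i\le m}j_ij_i^\top+aI\Big)(\tilde v-\hat v)=\frac{ej}m,\qquad\text{so}\qquad\norm{\tilde v-\hat v}\le\frac{\kappa|e|}{am}.
\]
Hence the vectors $(t-\inp j{\hat v},\sqrt a\,\hat v)$ and $(e,\sqrt a\,\tilde v)$ differ by at most $2\varrho|e|$ in norm. It follows that
\[
\E Q(\hat v)\le(1+2\varrho)^2\,\E[e^2+a\norm{\tilde v}^2].
\]
The vector $\tilde v$ is symmetric in the $m+1$ samples, so the last expectation is at most $\E\tilde Q(\tilde v)$. Evaluating $\tilde Q$ at the minimizer of $Q$ bounds this by $(1+1/m)\min Q$. Finally, $1/m\le\varrho$ and $(1+2\varrho)^2(1+\varrho)\le1+17\varrho$. \done

For full batches we set $\varrho=0$, and the conclusion of Lemma \ref{lem:loo} is trivial.

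\begin{lem}\label{lem:descent}
Suppose Assumption \ref{ass} holds and $\theta\le a/(3L\beta)$. Let $0\le s\le1-\delta$ and $\lambda=a(1-s)$. Let $x^+=x+\theta d$ be the step \eqref{eq:rescaled} with exact inversion and $s_k=s$.
\begin{itemize}
\item[(a)] If $H_\lambda(x)\le1$ and $\varrho\le1$, then
\[
\E H_\lambda(x^+)\le H_\lambda(x)-\frac\theta{12\kappa^2}\norm{\nabla H_\lambda(x)}^2+L\theta(2\omega^2+17\varrho).
\]
\item[(b)] If $H_\lambda(x)\le4$, $\omega=0$ and the batch is full, then $H_\lambda(x^+)\le H_\lambda(x)-\theta a\norm d^2$.
\end{itemize}
\end{lem}
\textbf{Proof of Lemma \ref{lem:descent}}. Under exact inversion, $v_l$ minimizes the batch version of
\[
Q_l(v)=\E\big(y-sf(x)-\inp{\nabla_lf(x)}v\big)^2+a\norm v^2 .
\]
Since $\lambda\ge a\delta$, we have $\norm x\le2/\sqrt{a\delta}$. Comparison with $v=0$ gives $a\norm{v_l}^2\le4\kappa^2$. Thus $\norm{x_l^+}\le\norm{x_l}+2\theta\kappa/\sqrt a\le R$, and both points lie in $\mathcal B$. Write $g_l=\nabla_lH_\lambda(x)$. As $\theta(\beta+\lambda)\le a$, Assumption \ref{ass} gives
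\begin{equation}\label{eq:smooth}
H_\lambda(x^+)\le H_\lambda(x)+\theta\sum_l\big(\inp{g_l}{d_l}+a\norm{d_l}^2\big).
\end{equation}

Let $v_l^\circ=(1-s)x_l$ and $e_l=(1-s)(f-\inp{\nabla_lf}{x_l})$, so that $|e_l|\le\omega$. The residual in $Q_l(v_l^\circ)$ is $y-f+e_l$. Expanding the squares, for every vector $\Delta$ we obtain
\begin{equation}\label{eq:expand}
Q_l(v_l^\circ+\Delta)-Q_l(v_l^\circ)=\inp{g_l}\Delta+a\norm\Delta^2+\E\big[\inp{\nabla_lf}\Delta^2-2e_l\inp{\nabla_lf}\Delta\big].
\end{equation}
In case (b), $e_l=0$ and $d_l$ minimizes \eqref{eq:expand}. So $g_l=-2(F_l+aI)d_l$, and \eqref{eq:smooth} gives the claim.

In case (a), the last term of \eqref{eq:expand} lies between $-\omega^2$ and $2\kappa^2\norm\Delta^2+\omega^2$. Taking first $\Delta=d_l$ and then $\Delta=-g_l/(6\kappa^2)$ gives
\begin{align*}
\inp{g_l}{d_l}+a\norm{d_l}^2&\le Q_l(v_l)-Q_l(v_l^\circ)+\omega^2,\\
\min Q_l-Q_l(v_l^\circ)&\le-\norm{g_l}^2/(12\kappa^2)+\omega^2 .
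\end{align*}
By \eqref{eq:convex}, $\min Q_l\le Q_l(0)\le1$. So Lemma \ref{lem:loo} gives $\E Q_l(v_l)\le\min Q_l+17\varrho$. Substituting these three bounds into \eqref{eq:smooth} proves (a). \done

\subsubsection{Convergence Analysis}
\textbf{Proof of Theorem \ref{thm:global}}. We first show that
\begin{equation}\label{eq:start}
\E\min\{h_0,1\}\le H_a(\bar x)+17\varrho .
\end{equation}
We may assume $H_a(\bar x)\le1$, so that $\bar x\in\mathcal B$. When the readout is zero, the output and the hidden gradients vanish. The first step therefore gives $x(0)=(\bar x_1,\dots,\bar x_{L-1},\hat v)$, where $\hat v$ minimizes the batch version of
\[
Q(v)=\Lb(\bar x_1,\dots,\bar x_{L-1},v)+a\norm v^2 .
\]
Since $\min Q\le Q(\bar x_L)\le1$ and $\lambda_0\le a$, Lemma \ref{lem:loo} gives \eqref{eq:start}.

Let $k<K$ and condition on $x(k)$. If $h_k\le1$, apply Lemma \ref{lem:descent}(a) and use $\lambda_{k+1}\le\lambda_k$. If $h_k>1$, then $\min\{h_{k+1},1\}\le\min\{h_k,1\}$ trivially. In both cases
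\[
\E\big[\min\{h_{k+1},1\}\mid x(k)\big]\le\min\{h_k,1\}-\frac\theta{12\kappa^2}\norm{\nabla H_{\lambda_k}(x(k))}^2\mathbf 1\{h_k\le1\}+L\theta(2\omega^2+17\varrho).
\]
Sum over $k$ and add \eqref{eq:start}. By \eqref{eq:K}, the error terms total at most $T(2\omega^2+17\varrho)\le\delta$. This is \eqref{eq:main}. The bound on the loss follows from \eqref{eq:convex}. \done

\subsubsection{ReLU Networks}
\textbf{Proof of Corollary \ref{cor:relu}}. At scale $1$ the noisy network is
\[
z_0=z,\qquad \pi_l=x_lz_{l-1}+\xi_l,\qquad z_l=\mathrm{ReLU}(\pi_l)\quad(l<L),\qquad f=x_Lz_{L-1},
\]
with $\norm{\xi_l}\le\sigma\le1$. The network $w\mapsto c^Lf(w/c)$ has noise $c^l\xi_l$ in layer $l$, as in Section \ref{sec:global}. We verify Assumption \ref{ass}, noting that $R\ge3$.

On $\mathcal B$, induction gives $\norm{z_l}\le2R^l$. The backpropagated derivative $\gamma_l=\partial f/\partial\pi_l$ has norm at most $R^{L-l}$. So $\kappa=2R^L$ bounds $|f|$ and $\norm{\nabla_lf}$. It also bounds the Lipschitz constants of $f$ and of every $\pi_l$ in each single layer.

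The identity $\mathrm{ReLU}'(t)\,t=\mathrm{ReLU}(t)$ gives $\inp{\gamma_l}{\pi_l}=\inp{\nabla_{l+1}f}{x_{l+1}}$. Also, $\inp{\nabla_lf}{x_l}=\inp{\gamma_l}{\pi_l-\xi_l}$. Hence
\[
f-\inp{\nabla_lf}{x_l}=\sum_{j=l}^{L-1}\inp{\gamma_j}{\xi_j},
\]
and we may take $\omega=\sigma R^L$. Removing the noise one layer at a time shows that $f$ differs from the noiseless output by at most $\omega$. Therefore $|\Lb-\Lb^0|\le4\kappa\omega$ on $\mathcal B$.

For smoothness, let $x,x'\in\mathcal B$ and $\Delta=\norm{x'-x}$, and put
\[
e=|f(x')-f(x)-\inp{\nabla f(x)}{x'-x}|.
\]
Along the segment from $x$ to $x'$, the output and every pre-activation change by at most $\sqrt L\kappa\Delta$. In particular, $e\le2\sqrt L\kappa\Delta$. Given the input and the earlier noise, each hidden pre-activation has density at most $\sqrt D/(2\sigma)$. So the probability that one of them has absolute value at most $\sqrt L\kappa\Delta$ at $x$ is at most $(LD)^{3/2}\kappa\Delta/\sigma$.

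Outside this event the activation pattern is constant on the segment. Then $f$ is affine in each layer with mixed second derivatives at most $\kappa$, and $e\le L\kappa\Delta^2$. Altogether, $\E e\le3L^2D^{3/2}\kappa^2\Delta^2/\sigma$. Expanding the square in the loss gives
\[
\Lb(x')-\Lb(x)-\inp{\nabla\Lb(x)}{x'-x}\le4\kappa\,\E e+L\kappa^2\Delta^2 .
\]
So Assumption \ref{ass} holds with $\beta=13L^2D^{3/2}\kappa^3/\sigma$.

Now choose $a=\delta/B^2$, so that $R=3B/\delta$. Choose $\sigma$ so that $\omega=\delta/(8\kappa T)$. Then choose $\theta=a/(3L\beta)$ and $m=\lceil34\kappa^2T/(a\delta)\rceil$. The stated sizes follow from \eqref{eq:K}, and Theorem \ref{thm:global} applies.

We have $H_a(\bar x)\le\Lb^0(\bar x)+3\delta/2$. If $h_K\le1$, then $x(K)\in\mathcal B$ because $\lambda_K\ge a\delta/2$. In that case \eqref{eq:convex}, applied to the noiseless network, gives $\Lb^0(w(K))\le h_K+3\delta/2$. In all cases, therefore,
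\[
\min\{\Lb^0(w(K)),1\}\le\min\{h_K,1\}+3\delta/2 .
\]
Together with \eqref{eq:main}, this proves the corollary. \done

\subsection{Proofs of Section \ref{sec:nuclear}}\label{app:nuclear}
For matrix factorization, $\A$ and $\A^*$ have norm at most $1$. Assumption \ref{ass} holds with $\omega=0$, $\kappa=R^2$ and $\beta=4R^2$. Indeed, on $\mathcal B$ a displacement of length $\Delta$ changes $f$ by at most $\sqrt2R\Delta$, with linearization error at most $\Delta^2/2$. The condition $\theta\le a^2\delta/216$ is then $\theta\le a/(3L\beta)$, so Lemma \ref{lem:descent}(b) applies. Also, $H_a(x(0))\le(3/2)^2+1=13/4$.

\subsubsection{Leaving Suboptimal Points}
Let $x$ have factors $U,V$ and satisfy $H_\lambda(x)\le4$ with $\lambda=a(1-s)\ge a\delta$. Then $\norm x\le 2R/3$. Let $r=y-\A(UV^\top)$. The equations $(F_l+aI)d_l=-\frac12\nabla_lH_\lambda$ can be written as $d=Gx$, where
\[
aG=\begin{pmatrix}0&\A^*r_U\\(\A^*r_V)^\top&0\end{pmatrix}-\lambda I,\qquad r_U=r-\A(d_UV^\top),\quad r_V=r-\A(Ud_V^\top).
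\]
Here $r_U$ and $r_V$ are the residuals of the ridge problems $Q_l$. Their squared norms are at most $Q_l(0)\le4$. So $\theta\norm G_{\rm op}\le3\theta/a\le1/2$, and the step $x^+=(I+\theta G)x$ preserves the rank.

Define
\[
H^*=\min_Y\ \norm{y-\A Y}^2+2a\norm Y_*,\qquad \tau=a^2,\qquad\rho=\frac{\theta a\tau}{80pR^3}.
\]

\begin{lem}\label{lem:window}
Let $x(k),\dots,x(k+N)$ be successive iterates of \eqref{eq:rescaled} with $0\le s_j\le\rho$ and $H_{\lambda_j}(x(j))\le4$. Let $\sigma_p$ be the $p$-th singular value of $x(k)$. Suppose that
\[
H_a(x(k))>H^*+\tau\qquad\text{and}\qquad(1+\theta\tau/4)^N\sigma_p>R .
\]
Then $\norm{x(j)-x(k)}>\rho$ for some $k<j\le k+N$.
\end{lem}
\textbf{Proof of Lemma \ref{lem:window}}. Suppose not. Write $x=x(k)$, with residual $r$. Let $G_*$ be the symmetric matrix obtained from $G$ by replacing $r_U$ and $r_V$ by $r$, and $\lambda$ by $a$. Its largest eigenvalue is $b=(\norm{\A^*r}_{\rm op}-a)/a$, and $\theta\norm{G_*}_{\rm op}\le1/2$.

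For $k\le j<k+N$, the direction $d(j)$ has norm at most $2\rho/\theta$. The residual of $x(j)$ is within $2R\rho$ of $r$, and $|\lambda_j-a|\le\rho$. Hence
\[
\norm{G(j)-G_*}_{\rm op}\le\frac{2R\rho+2R\rho/\theta+\rho}a\le\frac{5R\rho}{\theta a}=\frac\tau{16pR^2}=:e .
\]
In particular, $\norm{G_*x}\le\norm{d(k)}+eR\le2eR$.

Let $Y$ attain $H^*$, so that $2a\norm Y_*\le1$. By convexity of the squared loss,
\[
H^*\ge\norm r^2-2\inp{\A^*r}{Y-UV^\top}+2a\norm Y_*\ge H_a(x)+a\inp x{G_*x}-2ab\norm Y_* .
\]
So $\tau<2eR^2+\max\{b,0\}$, which gives $b\ge\tau/2$.

The eigenvalues of $G_*$ cut $[b/2,b]$ into at most $p$ intervals. Let $t$ be the midpoint of the longest and $g$ its half-length. Then $t\ge\tau/4$ and $g\ge b/(4p)\ge2e$. Split $\xi\in\R^p$ as $\xi_++\xi_-$ according to the eigenvalues that are at least $t+g$ and those that are at most $t-g$.

Suppose $\norm{\xi_-}\le\norm{\xi_+}$. Then $\norm{(G(j)-G_*)\xi}\le g\norm{\xi_+}$. Since $I+\theta G_*$ is positive definite, the vector $\xi'=(I+\theta G(j))\xi$ satisfies
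\[
\norm{\xi'_+}\ge(1+\theta t)\norm{\xi_+}\ge\norm{\xi'_-}.
\]
We may therefore iterate, starting from a unit top eigenvector $\xi$ of $G_*$. Write $\xi=x\zeta$ with $\norm\zeta\le1/\sigma_p$. Then
\[
R/\sigma_p\ge\norm{x(k+N)\zeta}\ge(1+\theta\tau/4)^N,
\]
which contradicts the hypothesis. \done

\subsubsection{Nuclear Norm Minimization}
\textbf{Proof of Theorem \ref{thm:nuclear}}. In both cases we first find an index $k_*$, after which there are no perturbations, such that
\begin{equation}\label{eq:kstar}
h_{k_*}\le H^*+2\tau,\qquad s_{k_*}\le\rho .
\end{equation}

\textit{Case (a)}. Consider the recursion \eqref{eq:rescaled} with $s_k\equiv0$. We use the following theorem of \cite{ama}. Let $\phi$ be real analytic and let $x_k$ be a bounded sequence with $\phi(x_k)-\phi(x_{k+1})\ge c\norm{\nabla\phi(x_k)}\norm{x_{k+1}-x_k}$ for some $c>0$. If $\phi(x_{k+1})=\phi(x_k)$ implies $x_{k+1}=x_k$, then $x_k$ converges.

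These conditions hold for $\phi=H_a$, by Lemma \ref{lem:descent}(b) and $\norm{\nabla H_a}\le2(\kappa^2+a)\norm d$. So there is $k_*$ such that all later iterates are within $\rho$ of $x(k_*)$. The matrix $x(k_*)$ has rank $p$. Lemma \ref{lem:window} with $N$ large therefore gives $H_a(x(k_*))\le H^*+\tau$. The step \eqref{eq:rescaled} is continuous in $(x,s)$, and $s_{k_*}\to0$ as $\varepsilon\to0$. Hence \eqref{eq:kstar} holds for the actual schedule when $\varepsilon$ is small enough.

\textit{Case (b)}. For $0<\nu\le1$ put
\[
N=\Big\lceil\frac8{\theta\tau}\log\frac{2R}{\nu^2}\Big\rceil,\qquad M=\Big\lceil\frac{4\theta N}{a\rho^2}\Big\rceil,\qquad \varepsilon_0^2=\rho\,e^{-4\theta MN}.
\]
Choose $\nu$ so that
\[
4R^3M\nu\le\tau\qquad\text{and}\qquad M\big(pq\nu+p^{3/2}\nu^{1/2}\big)\le\delta .
\]
Since $M$ depends only logarithmically on $\nu$, an inverse polynomial value suffices. As $s_{k+1}\le e^{4\theta}s_k$, we have $s_k\le\rho$ for $k\le MN$.

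In rescaled coordinates a perturbation has independent $\mathcal N(0,\nu^3)$ entries. By Markov's inequality, its norm exceeds $\nu$ with probability at most $pq\nu$. Next, fix a row of the perturbed matrix and condition on the other rows. Since $q\ge p$, some unit vector is orthogonal to all of them. The component of the fixed row along this vector is Gaussian with variance $\nu^3$. So the row is within $\sqrt p\,\nu^2$ of the span of the others with probability at most $\sqrt{p\nu}$. If this happens for no row, then $\sigma_p\ge\nu^2$. Thus, with probability at least $1-\delta$, all $M$ perturbations have norm at most $\nu$ and leave $\sigma_p\ge\nu^2$.

Work on this event. On $\{\norm x\le R\}$ the function $H_\lambda$ is $4R^3$-Lipschitz. So the perturbations raise $h_k$ by at most $\tau$ in total, and by induction $h_k\le13/4+\tau<4$ throughout. Suppose a window of $N$ steps starts, after its perturbation, with $H_a>H^*+\tau$. Lemma \ref{lem:window} gives $\theta\sum_j\norm{d(j)}>\rho$ in that window. By Lemma \ref{lem:descent}(b) and the Cauchy--Schwarz inequality, $h_k$ then drops by at least $a\rho^2/(\theta N)\ge4/M$. This cannot happen in all $M$ windows. So some window starts with $H_a\le H^*+\tau$, and \eqref{eq:kstar} holds with $k_*=MN$.

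\textit{The end of the warm-up}. It remains to show that the norm stays nearly optimal while $\lambda_k$ decreases. Define
\[
\Psi(x,\lambda)=H_\lambda(x)/\lambda-2\norm{X_\star}_*+2a\Gamma^2 .
\]
The dual vector $\mu$ gives
\[
\norm x^2\ge2\norm{UV^\top}_*\ge2\inp{\A^*\mu}{UV^\top}\ge2\norm{X_\star}_*-2\Gamma\norm r .
\]
Hence, for $\lambda\le a$,
\[
\Psi(x,\lambda)\ge\norm r^2/\lambda-2\Gamma\norm r+2\lambda\Gamma^2\ge\norm r^2/(2\lambda).
\]
For $\lambda'\le\lambda$ it follows that
\[
\Psi(x,\lambda')=\Psi(x,\lambda)+\frac{\norm r^2}\lambda\Big(\frac\lambda{\lambda'}-1\Big)\le\Big(\frac{2\lambda}{\lambda'}-1\Big)\Psi(x,\lambda)\le\Big(\frac\lambda{\lambda'}\Big)^2\Psi(x,\lambda).
\]
With Lemma \ref{lem:descent}(b), this shows that $\lambda_k^2\Psi(x(k),\lambda_k)$ is nonincreasing for $k_*\le k\le K$.

We have $H^*\le2a\norm{X_\star}_*$, $\norm{X_\star}_*\le\Gamma$ and $\rho\le a$. So by \eqref{eq:kstar} the value at $k_*$ is at most
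\[
a(2\tau+2a\rho\Gamma)+2a^3\Gamma^2\le6a^3\Gamma^2 .
\]
Since $\lambda_K\ge a\delta/2$, we get $\Psi(x(K),\lambda_K)\le24a\Gamma^2/\delta^2\le2\delta$. Therefore
\[
\norm{X_K}_*\le\tfrac12\norm{x(K)}^2\le\norm{X_\star}_*+\delta .
\]
Finally, \eqref{eq:convex} gives $\norm{y-\A X_K}^2\le\delta+h_K\le\delta+2a\Gamma+2\tau\le2\delta$. \done

\subsection{Proofs of Section \ref{sec:kfac}}\label{app:kfac}
\textbf{Proof of Theorem \ref{thm:kfac}}. Note that $z_1+z_2+z_3=0$, $\E zz^\top=I/2$ and $\norm{\bar u}^2=7/4$. For both methods the first step gives $x(0)=(\bar u,b_0)$ with $b_0=17/(17+48a)\in[\frac14,1]$.

\textit{Part (a)}. Where $u^\top z_1>0$ and $u^\top z_2>0$, the network coincides with the bilinear model whose inputs are $z_1,z_2,0$. Run exact inversion on that model. It satisfies Assumption \ref{ass} with the constants of Section \ref{app:nuclear}. By Lemma \ref{lem:descent}(b),
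\[
h_k\le h_0\le H_a(\bar u,1)\le3a\qquad(k\le K).
\]
Each squared residual is thus at most $9a<1/64$. So $b\,u^\top z_1$ and $b\,u^\top z_2$ are at least $1/8$ at every $x(k)$. Since $|b|\le R$, both $|u^\top z_1|$ and $|u^\top z_2|$ are at least $1/(8R)$. A step has length at most $\sqrt{\theta/a}<1/(8R)$, again by Lemma \ref{lem:descent}(b), so neither sign changes. The iterates are therefore those of the ReLU network, and \eqref{eq:convex} gives the claim.

\textit{Part (b)}. We work with the unscaled weights $w(k)=(u,b)$. Let $\pi_i=u^\top z_i$ and $e_i=(y_i-b\pi_i)\mathbf 1\{\pi_i>0\}$. Let $n_+$ be the number of active samples. The KFAC block of the hidden layer is $(b^2n_+/3)(I/2)$. So one step changes the weights by
\[
\Delta u=t\sum_ie_iz_i,\qquad t=\frac{\eta_kb}{n_+b^2/2+3\alpha_k},\qquad \Delta b=\frac{\eta_k\sum_ie_i\pi_i}{\sum_{\pi_i>0}\pi_i^2+3\alpha_k}.
\]
For $n_+\ge1$, the arithmetic-geometric mean inequality gives
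\begin{equation}\label{eq:steps}
t\le\frac{\eta_k}{\sqrt{6\alpha_k}},\qquad|\Delta b|\le\frac{\eta_k(\sum_ie_i^2)^{1/2}}{\sqrt{12\alpha_k}},\qquad\text{where}\quad\frac{\eta_k}{\sqrt{\alpha_k}}=\frac{\theta c_{k+1}}{\sqrt a}\le1 .
\end{equation}

Let $N=\lceil56/(\theta a)\rceil$, and take $\varepsilon$ so small that $s_N\le a/16$. Consider $k\le N$, up to and including the first index with $\pi_2\le0$. We claim that
\[
\varepsilon/4\le b\le2c_k/\sqrt a,\qquad\varepsilon\le\pi_1\le2c_k/\sqrt a,\qquad\pi_2\le\varepsilon/4,\qquad\pi_3<0 .
\]
These bounds hold at $k=0$, and they imply $b\pi_1\le1/4$. Suppose they hold at some $k<N$ with $\pi_2>0$. Then $e_1\in[\frac34,1]$ and $e_2\in[0,\frac14]$, so
\[
\Delta\pi_1=t(e_1-e_2/2)\in[0,t],\qquad\Delta\pi_2=t(e_2-e_1/2)\le-t/8,\qquad\Delta\pi_3\le0,\qquad\Delta b\ge0 .
\]
By \eqref{eq:steps}, $\Delta\pi_1$ and $\Delta b$ are at most $\theta c_{k+1}/\sqrt a\le2(c_{k+1}-c_k)/\sqrt a$. This proves the claim.

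In each of these steps $n_+=2$ and $t\ge\theta b/(4/a+3a)\ge\theta a\varepsilon/28$. So $\pi_2\le0$ after at most $N$ steps. Until then, $\Lb\ge\frac13(\frac34)^2>\frac1{48}$.

At that index, $b,\pi_1>0$, $\pi_2,\pi_3\le0$ and $0\le e_1\le1$. These conditions persist. Indeed, $b$ and $\pi_1$ do not decrease, and $\Delta\pi_2=\Delta\pi_3=-te_1/2\le0$. By \eqref{eq:steps} and $\eta_k\le\theta\le\frac14$,
\[
\Delta(b\pi_1)=b\,\Delta\pi_1+\pi_1\,\Delta b+\Delta b\,\Delta\pi_1\le2\eta_ke_1+\eta_ke_1+e_1^2/8\le e_1 .
\]
The output on $z_2$ is therefore zero from then on, and $\Lb\ge\frac13(\frac14)^2=\frac1{48}$. \done

\end{document}
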